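# IDENTIFICATION AND ESTIMATION OF AVERAGE TREATMENT EFFECTS UNDER SEQUENTIAL SCREENING

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

ADMISSION TO A SOCIAL PROGRAM is usually decided by officials, and cases are often assigned to officials at random. Imbens and Angrist (1994) made clear how little this guarantees. A valid instrument that moves everyone in the same direction identifies the average effect for those it moves. Officials who weigh several criteria do not move everyone in the same direction, so even this local effect is lost (their Example 2). Later work has recovered a weighted average effect under a weaker form of monotonicity (Frandsen, Lefgren, and Leslie (2023)). The population average effect has been reached with instruments that push the participation probability to zero and one (Heckman and Vytlacil (1999)), or by functional form and extrapolation (Brinch, Mogstad, and Wiswall (2017), Arnold, Dobbie, and Hull (2022), Chan, Gentzkow, and Yu (2022)). Otherwise one generally obtains bounds (Manski (1990), Kolesár, Montiel Olea, and Roth (2025)).

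This paper shows that the procedure by which the decision is reached can take the place of such assumptions. Suppose that randomly drawn officials give an applicant integer scores, one after another, until the running total reaches an upper or a lower standard. The scores are recorded, they affect the outcome only through the decision, and no single score is decisive. Then the average treatment effect is identified for all applicants whose totals can overshoot on both sides. It is enough, for instance, that each of the scores ±1 and ±2 is possible. Officials may disagree in any pattern, and the distribution of scores is unknown and specific to the applicant. Each applicant may even face her own unobserved standards, chosen with knowledge of her potential outcomes. The overshoot condition cannot be weakened. Nor is it enough to collect many opinions: a majority panel of fixed size leaves the effect unidentified however large it is.

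Three further results follow. If only the decision time is recorded, a binary instrument that shifts the drift or the standards identifies the average effect, provided that evidence is Brownian, its drift depends on a scalar latent index, and standards are common given the instrument. If two officials with different known standards read a finite list of pass-fail criteria in random order, an ordinary instrumental variables (IV) estimator recovers at rate $\sqrt N$ the average effect for everyone who could be either admitted or rejected. In the general procedure the effect can be estimated at a polynomial rate when standards are bounded and the scores, among them ±1 and ±2, have probabilities bounded away from zero.

The closest earlier work is Eckles, Ignatiadis, Wager, and Wu (2020), who treat noise in a running variable as a source of randomization. We use their idea of weighting treated and untreated observations so as to balance a latent variable. They require a known noise distribution and a known assignment rule, whereas our main theorem leaves both the score distributions and the standards unknown. Rokkanen (2015) and Miao, Geng, and Tchetgen Tchetgen (2018) identify effects from several measurements of a confounder by assuming completeness conditions. Here the required uniqueness is proved from the procedure. The paired distributions in the proof are those of Wald (1947), and the weighting of stopped paths goes back to Girshick, Mosteller, and Savage (1946).

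## 2. IDENTIFICATION OF AVERAGE EFFECTS

Applicant $i$ has potential outcomes $Y_i(0)$ and $Y_i(1)$. Official $z$ would give her the score $V_i(z)$, an integer between $-c$ and $c$, where $c$ is known. The function $V_i(\cdot)$ is unrestricted. Officials $Z_{i1},Z_{i2},\dots$ are consulted in turn, and the running total is $S_{it}=\sum_{j\le t}V_i(Z_{ij})$. The applicant faces integer standards $A_i$ and $B_i$, and screening ends at

$$T_i=\min\{t: S_{it}\ge A_i \text{ or } S_{it}\le -B_i\}.$$

She is admitted, $D_i=1$, if the upper standard is reached, and rejected otherwise. For a random sample of applicants we observe $Y_i=Y_i(D_i)$ and the *record* $X_i$, which is the string of $T_i$ scores. The standards and the identities of the officials need not be observed.

Let $p_{iv}$ be the probability that a randomly drawn official gives applicant $i$ the score $v$, and let $p_i$ be the vector of these probabilities. We drop the subscript $i$ when convenient.

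CONDITION 1 (Random Officials): *(i) The officials $Z_{i1},Z_{i2},\dots$ are independent and identically distributed, and the sequence is independent of $(Y_i(0),Y_i(1),V_i(\cdot),A_i,B_i)$. (ii) $A_i>c$, $B_i>c$, and $p_{i0}<1$.*

Part (i) is the independence condition of Imbens and Angrist, with the sequence of officials as the instrument. As in their paper, the notation $Y_i(d)$ contains an exclusion restriction. Part (ii) says that one opinion never settles a case and that every case is eventually settled. The joint distribution of $(Y(0),Y(1),p,A,B)$ is otherwise arbitrary. A quantity is identified if it is the same in any two populations that satisfy Condition 1 and generate the same distribution of $(X,Y)$.

For a string $x=(x_1,\dots,x_t)$ write $p[x]=\prod_j p_{x_j}$. Say that $x$ has *type* $(m,\ell)$ if its running total never falls below $-c$, its final total is $\ell>c$, and its largest earlier total is $m<\ell$. An applicant whose first scores are $x$ has record $x$ exactly when $m<A\le\ell$. For every Borel set $G$, therefore,

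$$\Pr(X=x,\ Y\in G)=E\big[\,p[x]\cdot 1\{Y(1)\in G,\ m<A\le \ell\}\big].\tag{1}$$

Equation (1) displays the selection problem. Treatment is a function of the record, so there is no overlap. Admitted and rejected applicants end with totals more than $2c$ apart, so there is no comparison at a discontinuity. The confounder $p$ cannot be read off the long records either, because for given standards a long record has an average score near zero whatever $p$ may be. The following result shows that even very accurate measurement of $p$ would not be enough.

PROPOSITION 1: *Suppose that a fixed odd number $n$ of randomly drawn officials each approve or disapprove, that all votes are recorded, and that the majority decides. Let an applicant's approval probability be uniform on $(0,1)$, and let her potential outcomes be fair coin flips independent of it. Then the average effects of populations with binary outcomes that generate the same data include an interval of length at least $1/2-o(1)$ as $n\to\infty$.*

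PROOF: See Appendix.

Sequential screening is different. Let $R_i=\{v:p_{iv}>0\}$ be the set of scores that applicant $i$ can receive. We consider the following property of a set $R\neq\{0\}$ of scores.

CONDITION 2 (Overshoot): *$\max R\ge 2h$ and $\min R\le-2h$, where $h$ is the greatest common divisor of the elements of $R$.*

The running total moves on the multiples of $h$, and the condition says that it can skip a value in either direction. It holds whenever $R$ contains $\pm1$ and $\pm2$. It also holds for every applicant in Proposition 1 if an approval is scored $+2$ and a disapproval $-3$. It does not hold if they are scored $+1$ and $-1$.

THEOREM 1: *Suppose that Condition 1 holds.*

*(i) If $R$ satisfies Condition 2, then $\Pr(Y_i(d)\in G,\ p_i\in F,\ R_i=R)$ is identified for $d=0,1$ and all Borel sets $G$ and $F$. In particular, if $R_i$ satisfies Condition 2 for almost all applicants, the distribution of $(Y(d),p)$ is identified for each $d$, and so is*

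$$\alpha=E[Y(1)-Y(0)]$$

*when the potential outcomes have finite means.*

*(ii) If $R$ does not satisfy Condition 2, there are two populations with bounded outcomes, common known standards, and $R_i=R$ for all $i$, that generate the same data and have different values of $\alpha$.*

PROOF: For (i), take two populations that generate the same data. By symmetry it suffices to treat $Y(1)$. Fix $G$, and let $\nu_{m,\ell}$ be the difference between the two measures $\Pr(Y(1)\in G,\ m<A\le\ell,\ p\in\cdot\,)$. Let $\Delta$ be the set of score distributions with support $R$. We show in four steps that $\nu_{c,\infty}$ vanishes on $\Delta$.

*Step 1: Neutral blocks.* For $1\le u,w\le c$, form a string from $w$ copies of $u$ and $u$ copies of $-w$, placing $u$ whenever the total is at most zero and $-w$ whenever it is positive. The required score is always available, since the scores sum to zero. The total stays in $[-c,c]$ and ends at zero. Call these strings, together with the string $(0)$, neutral blocks. Their probabilities form the vector

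$$\Phi(p)=\big(p_0,\ (p_u^{\,w}p_{-w}^{\,u})_{1\le u,w\le c}\big).$$

Let $x$ have type $(m,\ell)$, and put any sequence of neutral blocks in front of it. Since $A,B>c$, no applicant is stopped during the blocks, and the longer string is again a complete record exactly when $m<A\le\ell$. As in (1),

$$\int q(\Phi(p))\,p[x]\,d\nu_{m,\ell}(p)=0\tag{2}$$

for every monomial $q$. A finite signed measure on a cube whose moments all vanish is zero. Hence (2) holds for every bounded Borel function $q$.

*Step 2: The blocks determine $p$ up to two possibilities.* Let $p\in\Delta$ and $\Phi(p')=\Phi(p)$. Since $R$ contains scores of both signs, the pattern of zeros in $\Phi$ shows that $p'\in\Delta$. Taking logarithms shows that $v^{-1}\log(p'_v/p_v)$ is the same for all nonzero $v\in R$. Thus $p'_v=p_ve^{\lambda v}$, where

$$\sum_v p_ve^{\lambda v}=1.$$

The left side is strictly convex in $\lambda$ and tends to infinity in both directions. If $p$ has mean zero, the only root is zero. Otherwise there is exactly one more root $\lambda(p)$, which is continuous in $p$, and the corresponding distribution $p^*$ has a mean of the opposite sign.

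Split $\Delta$ into $\Delta^-$, $\Delta^0$, and $\Delta^+$ by the sign of the mean. The map $p\mapsto p^*$ is a homeomorphism from $\Delta^-$ onto $\Delta^+$. It preserves $\Phi$, and $p^*[x]=e^{\lambda(p)\ell}p[x]$ for a string with total $\ell$. Define $\nu^*_{m,\ell}(F)=\nu_{m,\ell}(F^*)$ for $F\subset\Delta^-$, where $F^*$ is the image of $F$.

In (2), let $q$ be the indicator of $\Phi(F)$, with $F$ any compact subset of $\Delta^-$ or of $\Delta^0$. If $x$ uses only scores in $R$, then $p[x]>0$ on $\Delta$ and can be divided out. We obtain

$$\nu_{m,\ell}+e^{\lambda \ell}\,\nu^*_{m,\ell}=0\ \text{ on }\Delta^-,\qquad \nu_{m,\ell}=0\ \text{ on }\Delta^0,\tag{3}$$

as identities between measures on each compact subset.

*Step 3: The available strings.* Let $m$ be a multiple of $h$ with $m\ge h\lfloor c/h\rfloor$. Any two multiples of $h$ in $[-c,m]$ can be joined by scores from $R$ without leaving that interval. Indeed, because $R$ has both signs, their difference is a sum of elements of $R$. As long as terms of both signs remain, use a positive one when the current total is at most zero and a negative one otherwise. This keeps the total in $[-c,m]$, since $\max R\le m$. The remaining terms move it monotonically to the target.

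Now let $\ell$ be $m+h$ or $m+2h$. By Condition 2, $\ell-\max R$ lies in $[-c,m]$. Go from $0$ to $m$, from there to $\ell-\max R$, and finish with the score $\max R$. This string has type $(m,\ell)$, so (3) holds for both values of $\ell$.

*Step 4: Overshoot separates the two possibilities.* Write (3) for $(m,m+h)$. Then subtract (3) for $(m+h,m+2h)$ from (3) for $(m,m+2h)$. On $\Delta^-$ this gives

$$\nu_{m,m+h}+e^{\lambda(m+h)}\nu^*_{m,m+h}=0,\qquad \nu_{m,m+h}+e^{\lambda(m+2h)}\nu^*_{m,m+h}=0 .$$

Since $\lambda\ne0$ on $\Delta^-$, both measures vanish there. Hence $\nu_{m,m+h}$ vanishes on $\Delta^-$, $\Delta^+$, and $\Delta^0$. Summing over $m$ proves (i).

For (ii), if $R$ lacks scores of one sign, then one potential outcome is never observed. Otherwise we may assume by symmetry that $\max R=h$. Set both standards equal to a multiple $a>c$ of $h$, so that every admitted record has total exactly $a$. Give half of the population some $p\in\Delta^-$, for which $\lambda=\lambda(p)>0$, and give the other half $p^*$. Let $Y(0)=0$. Let $Y(1)$ be binary, with means $1/2+\delta$ and $1/2-\delta e^{-\lambda a}$ in the two halves, where $|\delta|\le1/2$. Since $p^*[x]=e^{\lambda a}p[x]$ on admitted records, the data do not depend on $\delta$. But $\alpha=1/2+\delta(1-e^{-\lambda a})/2$. *Q.E.D.*

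The proof divides the information in a record into two parts. An inconclusive opening run leaves the decision untouched, and the frequencies of such runs reveal the confounder up to a choice between a weak applicant $p$ and a strong applicant $p^*$. The amount by which the standard is exceeded then separates the two. Neither step classifies any individual, and most records may be short.

The subpopulation in part (i) is not defined by a response to a particular change in the instrument. It includes applicants who are almost always admitted and applicants who are almost always rejected. When it is the whole population, Theorem 1 also identifies the mean outcome under any other procedure based only on randomly drawn scores, because the admission probability under such a procedure is a known function of $p$.

Often the evidence is not recorded, but the time taken to decide is. The continuous-time version of the procedure is the drift-diffusion model of Ratcliff (1978). Fudenberg, Newey, Strack, and Strzalecki (2020) identify its boundary when the drift is common. Echenique, Fallah, Huang, and Jordan (2026) estimate an unknown boundary and the mean of heterogeneous drifts. Our question concerns outcomes that are seen on only one side of the decision. Continuous paths do not overshoot, so the ambiguity in Theorem 1(ii) returns, and we use an instrument to remove it.

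CONDITION 3 (Timed Decisions): *A nondegenerate binary instrument $Z$, a standard Brownian motion $W$, and the vector $(Y(0),Y(1),U)$ are mutually independent, and $U$ is uniform on $[0,1]$. When $Z=z$, the decision time $T$ is the first exit time of $\mu_z(U)t+W_t$ from $(-b_z,a_z)$, and $D=1$ if the exit is at $a_z$. The constants $a_z,b_z>0$ and the continuous, strictly increasing functions $\mu_z:[0,1]\to\mathbb R$ are unknown. Either*

*(i) $\mu_1(u)\ne\mu_0(u)$ for all $u\in[0,1]$; or*

*(ii) $\mu_1=k\mu_0$ for some $k>0$, with $ka_1\ne a_0$ and $kb_1\ne b_0$.*

In case (i) the instrument makes treatment more attractive, or less attractive, to everyone. In case (ii) it assigns decision makers with different standards and possibly different speeds. The unit variance is a normalization within each arm. The potential outcomes may depend on $U$ in any way, and the two participation rates may be arbitrarily close.

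THEOREM 2: *If Condition 3 holds, the distribution of $(Y,D,T,Z)$ identifies the distribution of $(Y(d),U)$ for $d=0,1$. If the potential outcomes have finite means, it identifies $\alpha$, and $E[Y(1)-Y(0)\mid U=u]$ for almost all $u\in[0,1]$.*

PROOF: See Appendix.

## 3. ESTIMATION

Theorems 1 and 2 establish uniqueness but do not supply estimators. We first give a finite version of sequential screening in which an ordinary IV estimator suffices. Scores are now $\pm1$, and variation between two officials does the work of overshoot.

CONDITION 4 (Two Readers of a Finite File): *Each applicant has a file of $n$ pass-fail criteria, of which she passes $M$. She is assigned to official $Z\in\{0,1\}$ with known positive probabilities, independently of her file and potential outcomes. The criteria are read in a uniformly random order, independent of all these variables. Official $z$ admits as soon as passes minus failures equals $a_z$, and rejects as soon as it equals $-b_z$. If the file runs out first, he admits when the difference is positive and rejects otherwise. The standards are known integers, at least 2, with $a_0\ne a_1$ and $b_0\ne b_1$. Both $a=\min(a_0,a_1)$ and $b=\min(b_0,b_1)$ are at most $n/2$.*

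We observe $Y$, $Z$, the number $T$ of criteria read, and the number $J$ of those that were passed. The potential outcomes may depend arbitrarily on the entire file, including the part that was not read. Applicants with $M<a$ are never admitted, and those with $M>n-b$ are never rejected. Without restrictions on outcomes, the most that can be learned is therefore the effect for those with $a\le M\le n-b$.

THEOREM 3: *Suppose that Condition 4 holds and that the potential outcomes have finite variances. Let $\omega$ be any function on $\{0,\dots,n\}$ that vanishes outside $[a,n-b]$. There is a function $g=g(Z,T,J)$, depending only on $\omega$ and the design, such that whenever $E[\omega(M)]\ne0$,*

$$\frac{\operatorname{Cov}(Y,g)}{\operatorname{Cov}(D,g)}=\frac{E[\omega(M)\,(Y(1)-Y(0))]}{E[\omega(M)]}\equiv\alpha_\omega .$$

*In a random sample of size $N$, the IV estimator $\hat\alpha_\omega$ with instrument $g$ satisfies*

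$$\sqrt N(\hat\alpha_\omega-\alpha_\omega)\ \xrightarrow{d}\ \mathcal N\!\left(0,\ \frac{E[g^2\varepsilon^2]}{E[\omega(M)]^2}\right),$$

*where $\varepsilon=Y-E[Y]-\alpha_\omega(D-E[D])$.*

PROOF: See Appendix.

In Theorem 2 of Imbens and Angrist, the choice of instrument moves weight among groups of compliers. Here it can produce any weights on the values of $M$ for which both decisions are possible. Taking $\omega=1$ on $[a,n-b]$ gives the unweighted average effect for that entire group. The function $g$ is found by solving a finite linear system. The proof is a spanning argument of the kind that Goff (2024) develops for discrete instruments, applied to the stopped record.

We now return to the general procedure, with unknown standards and score distributions.

THEOREM 4: *Suppose that Condition 1 holds, and that all scores lie in a known set $\mathcal V$ containing $\pm1$ and $\pm2$. Suppose that $p_{iv}\ge\eta$ for all $v\in\mathcal V$ and that $A_i,B_i\le\bar A$, for known $\eta>0$ and $\bar A$, and that $E[Y(d)^2]\le1$ for $d=0,1$. Then there are constants $C$ and $\kappa>0$ and functions $g_N$, depending only on $(c,\mathcal V,\eta,\bar A)$, such that for $N\ge2$ the estimator $\hat\alpha=N^{-1}\sum_i g_N(X_i)Y_i$ satisfies*

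$$E[(\hat\alpha-\alpha)^2]\le CN^{-2\kappa}.$$

*Moreover, $g_N$ vanishes on records with more than $C\log N$ scores.*

PROOF: See Appendix.

The bound is uniform and assumes no smoothness in the relation between outcomes and $p$. The last statement means that screening need not be truly open-ended: cases that run past a length of order $\log N$ can be cut off without affecting the estimator. The exponent $\kappa$ may be small, and we do not claim that it is the best possible.

## 4. EXAMPLES

The conditions above are mostly statements about how a decision is made. Three examples show when they are credible.

EXAMPLE 1 (Referees): A director sends an application to referees drawn at random from a large pool. Each reports strong or weak support, or strong or weak opposition, scored $\pm2$ and $\pm1$. She stops when the balance is clear enough. Constant standards are what a sequential probability ratio test prescribes, with their levels set by prior beliefs and payoffs (Wald and Wolfowitz (1948)). Her private information about an applicant then enters through $A_i$ and $B_i$, which Condition 1 allows as long as one report never decides. Theorem 1 identifies the average effect of funding for those applicants who could receive each of the four reports. No lottery over funding is needed. Condition 1 would fail if referees were influenced by earlier reports, if the director relaxed her standards as time passed, or if the reports or the delay affected the outcome directly.

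EXAMPLE 2 (Two Officials with the Same Criteria): This is the setting in which Imbens and Angrist found monotonicity implausible. Suppose that one official is more thorough, so that $a_1>a_0$ and $b_1>b_0$. He may reject applicants whom his colleague admits on a good first impression, and admit applicants whom his colleague rejects on a bad one. The two admission rates may even be equal, in which case the usual IV estimand is undefined. Theorem 3 nevertheless gives the average effect for every applicant whose case could go either way. Random reading order is the demanding part of Condition 4. It is doubtful when officials choose what to read first, but an agency that presents files electronically can impose it.

EXAMPLE 3 (Encouragement with Recorded Times): Subjects are randomly offered an incentive to enroll in a program, and the time they take to decide is logged. A comparison of means identifies the effect for those whom the incentive persuades. If the incentive raises everyone's drift and preserves the ranking of subjects, Theorem 2 identifies the effect for the whole population, however small the incentive. Here the assumptions describe behavior and cannot be imposed by design. Condition 3 is inappropriate if subjects within an arm differ in unobserved caution or speed, or if the logged time is largely spent on other things.

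## APPENDIX

PROOF OF PROPOSITION 1: Write $n=2k-1$, and let $s$ be the approval probability. The probabilities of the vote strings that lead to admission span the space $L_n$ generated by $s^k,\dots,s^{2k-1}$. Replace $\Pr(Y(1)=1\mid s)=1/2$ by $(1+f(s))/2$, where $|f|\le1$ and $f$ is orthogonal to $L_n$ on $[0,1]$. The data do not change. By the duality of $L^1$ and $L^\infty$, the largest possible value of $\int f$ is

$$d_n=\min_{q\in L_n}\int_0^1|1-q(s)|\,ds .$$

So $E[Y(1)]$ ranges over an interval of length $d_n$. The same is true, separately, of $E[Y(0)]$, and $\alpha$ ranges over an interval of length $2d_n$.

Let $q_n$ attain the minimum, and put $Q_n(x)=\int_0^x q_n$. Since $d_n\le1$, we have $|Q_n|\le2$ on $[0,1]$. Also $Q_n$ contains only the powers $x^{k+1},\dots,x^{2k}$. A theorem of Lorentz (1977) states that if polynomials $\sum_{\theta r\le j\le r}c_{rj}x^j$ are uniformly bounded on $[0,1]$, then they tend to zero at each $x\in[0,\theta^2)$ as $r\to\infty$. Hence $Q_n(x)\to0$ for $x<1/4$. Since $d_n\ge x-Q_n(x)$, it follows that $\liminf d_n\ge1/4$. *Q.E.D.*

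PROOF OF THEOREM 2: Let $f_z(t)>0$ be the density with which driftless Brownian motion first leaves $(-b_z,a_z)$ at time $t$ and does so at $a_z$. By Girsanov's theorem,

$$\Pr(T\in dt,\ D=1,\ Y\in G\mid Z=z)=f_z(t)\,E\Big[1\{Y(1)\in G\}\,e^{a_z\mu_z(U)-\mu_z(U)^2t/2}\Big]dt.\tag{4}$$

The same formula holds for rejections, with $Y(0)$, $-b_z$, and the lower exit density.

First we identify the standards. Without drift, the reflection principle places the probability of an upper exit by time $t$ between $\Pr(|W_t|\ge a_z)-\Pr(|W_t|\ge a_z+2b_z)$ and $\Pr(|W_t|\ge a_z)$. Since $\mu_z$ is bounded, the exponential in (4) is bounded above and away from zero for $t\le1$. Therefore

$$-2t\log\Pr(T\le t,\ D=1\mid Z=z)\to a_z^2\quad\text{as }t\to0 .$$

The standard $b_z$ is identified in the same way. Both exit densities are then known, and so is the expectation in (4) for all $t>0$.

Next we record two facts about a finite signed measure $\nu$ on the line with bounded support. Call a measure odd if reflection through zero changes its sign.

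(a) If $\int e^{a\mu-\mu^2t/2}d\nu(\mu)=0$ for all $t>0$, then $e^{a\mu}\nu$ is odd. This holds because its image under $\mu\mapsto\mu^2$ has zero Laplace transform.

(b) If $e^{a\mu}\nu$ and $e^{a'\mu}\nu$ are both odd and $a\ne a'$, then $\nu=0$. Indeed, the reflection of $\nu$ equals both $-e^{2a\mu}\nu$ and $-e^{2a'\mu}\nu$. So $\nu$ is concentrated at zero, where an odd measure has no mass.

Take two populations that satisfy Condition 3 and generate the same data. Apply (a) and (b) to the difference between their distributions of $\mu_z(U)$, using $G=\mathbb R$ and the exponents $a_z$ and $-b_z$. The two distributions coincide, and so do their quantile functions $\mu_z$.

Now fix $G$. Let $\nu$ be the difference between the two measures $\Pr(Y(1)\in G,\ U\in\cdot\,)$, and let $\nu_z$ be its image under $\mu_z$. By (a), $e^{a_z\mu}\nu_z$ is odd for $z=0,1$. In case (ii) of Condition 3, this says that $e^{a_0\mu}\nu_0$ and $e^{ka_1\mu}\nu_0$ are both odd, so $\nu=0$ by (b).

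In case (i), suppose that $\nu\ne0$, and let $u_-$ and $u_+$ be the smallest and largest points of its support. The support of each $\nu_z$ is symmetric about zero, so

$$\mu_0(u_-)+\mu_0(u_+)=0=\mu_1(u_-)+\mu_1(u_+).$$

This is impossible, because $\mu_1-\mu_0$ is continuous and never zero. The argument for $Y(0)$ is the same, with $-b_z$ in place of $a_z$. *Q.E.D.*

PROOF OF THEOREM 3: Given the applicant, any particular sequence of $t$ results with $j$ passes has probability

$$L_{t,j}(M)=\frac{(M)_j\,(n-M)_{t-j}}{(n)_t},$$

where $(x)_j=x(x-1)\cdots(x-j+1)$. This is a polynomial in $M$ of degree exactly $t$, and

$$L_{t,j}=L_{t+1,j+1}+L_{t+1,j}\qquad(t<n).\tag{5}$$

Let $\mathcal L$ be the span of the $L_{t,j}$ over the states $(t,j)$ at which some sequence leads some official to admit. The conditional probability of $(Z,T,J)=(z,t,j)$ is $L_{t,j}(M)$ times $\Pr(Z=z)$ times the number of sequences on which official $z$ stops at $(t,j)$. Hence every element of $\mathcal L$ is the conditional mean, given the applicant, of a function of $(Z,T,J)$ that vanishes when $D=0$.

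Let $\bar a=\max(a_0,a_1)$. We claim that $L_{t,j}\in\mathcal L$ for every state whose total $2j-t$ lies in $[a,\bar a]$. Consider the sequence made of $t-j$ pass-fail pairs followed by $2j-t$ passes. If $2j-t=a_z$, official $z$ admits at its end. If $t=n$ and $a<2j-t<\bar a$, the official with standard $\bar a$ admits at its end. For the remaining states the claim follows from (5) by backward induction on $t$.

Since $\bar a\ge a+1$, for each $t=a,\dots,n$ the claim covers a state with total $a$ or $a+1$. That state has $j\ge a$, so its polynomial vanishes at $M=0,\dots,a-1$. These $n-a+1$ polynomials have distinct degrees, none above $n$, and are thus linearly independent as functions on $\{0,\dots,n\}$. They therefore span all functions on that set that vanish below $a$.

It follows that some $g_1$, vanishing when $D=0$, has conditional mean $\omega(M)$. By symmetry, so does some $g_0$ that vanishes when $D=1$. With $g=g_1-g_0$,

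$$E[g]=0,\qquad E[gD]=E[\omega(M)],\qquad E[gY]=E[\omega(M)(Y(1)-Y(0))].$$

This proves the first statement. Finally, $\hat\alpha_\omega-\alpha_\omega$ is the sample covariance of $\varepsilon$ and $g$ divided by that of $D$ and $g$. Since $g$ is bounded and $E[\varepsilon]=E[g]=E[g\varepsilon]=0$, the central limit theorem gives the stated limit, as in Theorem 3 of Imbens and Angrist (1994). *Q.E.D.*

PROOF OF THEOREM 4: We construct a function of admitted records whose conditional mean is close to one for every applicant. All constants depend only on $(c,\mathcal V,\eta,\bar A)$.

*An exact identity.* Use the following neutral blocks: $(0)$ if $0\in\mathcal V$; the score $v$ followed by $v$ copies of $-1$, for $v\ge1$; and the score $v$ followed by $|v|$ copies of $1$, for $v\le-2$. Let $\phi=(\phi_v)$, indexed by $v\in\mathcal V\setminus\{-1\}$, be their probabilities. As $p$ ranges over the distributions with all $p_v\ge\eta$, the vector $\phi$ ranges over a compact set $K$ with positive coordinates.

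Put $\xi=1/p_{-1}$. Then $p_v=r_v(\phi)\xi^v$, where $r_v=\phi_v$ for $v\ge0$, $r_{-1}=1$, and $r_v=\phi_v\phi_1^{\,v}$ for $v\le-2$. So $\log\xi$ is a root of

$$\sum_v r_v(\phi)e^{\theta v}=1.\tag{6}$$

For real $\theta$, the left side has a positive second derivative and tends to infinity in both directions. For $\phi\in K$, equation (6) thus has exactly two real roots $\theta_1,\theta_2$, counted with multiplicity, and they are uniformly bounded.

Some thin closed rectangle in the complex plane, symmetric about the real axis, contains these roots in its interior and contains no other root, for all $\phi\in K$. Otherwise, along a convergent sequence in $K$, a nonreal root and both real roots would converge to real roots of the limiting equation. By Hurwitz's theorem those would have total multiplicity at least three.

By Rouché's theorem, the rectangle contains exactly two roots for all $\phi$ in a complex neighborhood of $K$. Contour integration around it shows that $e_1=e^{\theta_1}+e^{\theta_2}$ and $e_2=e^{\theta_1+\theta_2}\ne0$ are holomorphic in $\phi$ there. We have $\xi^{-1}=(e_1-\xi)/e_2$. By induction, $\xi^{-a}=F_a(\phi)+\tilde F_a(\phi)\xi$ for every $a\ge1$, with holomorphic $F_a$ and $\tilde F_a$. Multiply by $\xi^a$ and use $p_1=\phi_1\xi$ and $p_2=\phi_2\xi^2$. The result is

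$$1=p_1^{a}\,H_a(\phi)+p_1^{a-1}p_2\,\tilde H_a(\phi),\tag{7}$$

where $H_a=F_a/\phi_1^a$ and $\tilde H_a=\tilde F_a/(\phi_1^{a-1}\phi_2)$ are holomorphic near $K$ and real on $K$.

*Approximation.* We use the Bernstein–Walsh theorem in several variables (Siciak (1962)). It implies that a function holomorphic on a complex neighborhood of a finite union of closed real cubes can be approximated on those cubes by polynomials of degree at most $k$, with error at most $C_1\rho^k$ for some $\rho<1$. Cover $K$ by such cubes, apply the theorem to $H_a$ and $\tilde H_a$ for $c<a\le\bar A$, and take real parts. The polynomials are uniformly bounded on a fixed cube. Hence the sum of the absolute values of their coefficients is at most $C_2^k$ for $k\ge1$.

*The weights.* For a monomial $\phi^\gamma$, let $\beta$ be a sequence of the blocks that has this probability. Let $1^a$ denote $a$ consecutive scores of $1$, where $a>c$. The string $(\beta,1^a)$ is a complete record exactly when $A=a$. The string $(\beta,1^{a-1},2)$ is one exactly when $A\in\{a,a+1\}$, and $(\beta,2,1^{a-1})$ exactly when $A=a+1$. Conditional on the applicant, therefore,

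$$\Pr\big(X=(\beta,1^a)\big)=1\{A=a\}\,\phi^\gamma p_1^a,$$

$$\Pr\big(X=(\beta,1^{a-1},2)\big)-\Pr\big(X=(\beta,2,1^{a-1})\big)=1\{A=a\}\,\phi^\gamma p_1^{a-1}p_2 .$$

Combine the indicators of these records, using the coefficients of the approximating polynomials, and sum over $c<a\le\bar A$. By (7), the resulting function $g_1(X)$ has conditional mean within $2C_1\rho^k$ of one for every applicant. It vanishes except on admitted records of length at most $(c+1)k+\bar A$. Reversing the signs of the scores gives a function $g_0$ with the same properties on rejected records, after enlarging the constants. Both are bounded by $C_3^k$ for some $C_3>1$.

With $g_N=g_1-g_0$, the bias of $\hat\alpha$ is at most $4C_1\rho^k$ and its variance is at most $2C_3^{2k}/N$. Taking $k=\lceil\log N/(2\log(C_3/\rho))\rceil$ proves the theorem, with $\kappa=\log(1/\rho)/(2\log(C_3/\rho))$. *Q.E.D.*
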